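\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
{\bf NEAR-APPROXIMATE DIRECTIONAL STATIONARITY OF RELU COMPOSITIONS\\
OF BOUNDED GAIN IN SMOOTHED POLYNOMIAL TIME}
\end{center}
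\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study functions obtained by composing smooth mappings with $m$ ReLU kinks, nested to any depth. Suppose that the offsets at the kinks carry random noise, for instance Gaussian noise of standard deviation $\sigma$. We show that a first-order method returns, with probability at least $1-p$, a point within distance $\delta$ of an $\eps$-directional stationary point. The number of iterations is polynomial in $m$, $1/\eps$, $1/\delta$, $1/\sigma$, $1/p$, the initial optimality gap, and a constant $L$. This constant bounds, around a sublevel set, the derivatives of the smooth data, their Lipschitz moduli, and the factor by which the composition can amplify a signal. Neither Clarke regularity nor linear independence of the kinks is assumed. Without the noise, the same task is PLS-hard. The main tool is an existence theorem: for most offsets, a small ball that contains an approximate stationary point of a quadratic penalty model also contains, after a slight enlargement, an approximate directional stationary point of the function itself. The method gets close to the latter point but does not compute it.}

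\section{Introduction}

This paper concerns the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\; f_b(x):=\varphi\big(x,z_b(x)\big)\quad\mbox{over}\;\;x\in\R^n,
\end{equation}
where $z=z_b(x)\in\R^m$ is computed by the recursion
\begin{equation}\label{rec}
z_i=\max\{0,\;F_i(x,z_1,\ldots,z_{i-1})+b_i\},\qquad i=1,\ldots,m.
\end{equation}
Here $\varphi:\R^{n+m}\to\R$ and $F=(F_1,\ldots,F_m):\R^{n+m}\to\R^m$ are continuously differentiable. We call the $m$ maxima \emph{kinks} and call $b\in\R^m$ the \emph{offset}. Every finite composition of smooth functions, maxima, minima and absolute values has this form. Such functions are in general neither amenable nor Clarke regular.

The sharp first-order optimality condition for \eqref{comp} is directional stationarity. As in \cite{m}, a point $\hat x$ is \emph{$\eps$-d-stationary} for $f$ if $\mathrm df(\hat x)(h)\ge-\eps\|h\|$ for all $h$, where $\mathrm df$ is the subderivative. Mohammadi \cite{m} introduced the subderivative method for finding such points. He proved the rate $O(\eps^{-2})$ under the descent property
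\begin{equation}\label{desc}
f(x')\le f(x)+\mathrm df(x)(x'-x)+\tfrac L2\|x'-x\|^2 .
\end{equation}
This property allows concave kinks, but it fails for $\max\{0,x\}$, and so in general for the ReLU networks that motivate \cite{m}. It holds for Moreau envelopes. However, a point at which descent on an envelope stops need not be near any approximate d-stationary point of the original function. We address two questions:
\begin{itemize}
\item when does stationarity of an envelope locate an $\eps$-d-stationary point of \eqref{comp}?
\item can one get close to such a point in polynomial time?
\end{itemize}

\subsection{Our Contribution}

We answer both questions in the framework of smoothed analysis \cite{st}: the data $\varphi$ and $F$ are arbitrary, and the offset is slightly random. Fix a starting point $x_0$ and constants $L,\Delta\ge1$. Let $\mathcal D$ be the set of diagonal $m\times m$ matrices with entries in $[0,1]$.

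\begin{Definition}[\bf regular offsets]\label{reg}
An offset $b$ is \emph{regular} if $f_b(x_0)-\inf f_b\le\Delta$ and the following hold at every point $w=(x,z_b(x))$ with $f_b(x)\le f_b(x_0)$:
\begin{itemize}
\item[(i)] on the unit ball around $w$, both $\nabla\varphi$ and $\nabla F$ are $L$-Lipschitz and have norm at most $L$;
\item[(ii)] $\|(\Id-D\nabla_zF(w))^{-1}\|\le L$ for all $D\in\mathcal D$.
\end{itemize}
\end{Definition}

The inverse in (ii) always exists, because $\nabla_zF$ is strictly lower triangular. Its norm, which we call the \emph{gain}, measures how an error in the output of one kink affects later kinks. Thus (i) and (ii) are bounds on size only. They hold for some $L$ whenever the sublevel set is bounded and the data are $C^2$.

A random vector $b$ is \emph{$\sigma$-spread} if
\[
|\Prob(b\in V+a)-\Prob(b\in V)|\le\|a\|/\sigma\quad\mbox{for all Borel sets $V\subseteq\R^m$ and all $a\in\R^m$.}
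\]
A Gaussian vector with any mean and covariance $\sigma^2\Id$ is $\sigma$-spread.

\begin{Theorem}[\bf smoothed polynomial complexity]\label{main}
Let $\eps,\delta,p\in(0,1]$, let $b$ be $\sigma$-spread, and let $\mathcal A$ be a Borel set of regular offsets. Given $b$, the randomized method of Section \ref{sec4} performs
\begin{equation}\label{bound}
O\left(\frac{L^6\Delta}{p\,\eps^2}\Big(\frac1{\delta^2}+\frac1{p^2\sigma^2}+\frac{m^5L^{30}}{p^2\eps^4}\Big)\right)
\end{equation}
iterations. With probability at least $1-p-\Prob(b\notin\mathcal A)$, taken over $b$ and the choices of the method, its output lies within distance $\delta$ of an $\eps$-d-stationary point $\hat x$ of $f_b$. Moreover, $\hat x$ can be chosen so that
\begin{equation}\label{loc}
f_b(x)\ge f_b(\hat x)-\eps\|x-\hat x\|\quad\mbox{whenever}\quad\|x-\hat x\|\le\rho^2,
\end{equation}
where $\rho$ is the inverse polynomial quantity defined in \eqref{par}.
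\end{Theorem}

An iteration needs at most one evaluation of \eqref{rec}, $\nabla\varphi$ and $\nabla F$, and linear algebra costing a few products with $\nabla F$ or its transpose. The bound \eqref{bound} does not involve $n$. The conclusion concerns the given function $f_b$, and the method does not need to know the mean of $b$. Proposition \ref{pls} shows that without the noise the task is PLS-hard, even for affine data with $L$, $\Delta$, $1/\eps$ and $1/\delta$ polynomially bounded.

The method applies subderivative steps to a quadratic penalty, which has the descent property. When it stops, it has found an activation pattern that is stationary but may violate its sign constraints slightly. There are up to $3^m$ patterns, and we do not try to repair the one found. We prove instead, in Theorem \ref{gap}, that for most offsets \emph{some} stationary pattern in the same small ball satisfies its sign constraints with a margin. The probability of an exception is bounded by a sum over the $2m$ sides of the kinks, with no factor for the number of patterns.

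Section \ref{sec2} gives examples, earlier work and notation. Section \ref{sec3} proves the existence theorem. Section \ref{sec4} presents the method, its analysis and the hardness result.

\section{Examples}\label{sec2}

We write $t^+=\max\{0,t\}$, componentwise for vectors.

\begin{Example}[\bf optimizing over the input of a ReLU network]
Let $z$ list the hidden neurons of a network with $\ell$ hidden layers and input $x$, and let $\varphi$ be a smooth loss. Then $F$ is linear and $b$ is the vector of biases. If the weight matrices have norm at most $\omega$, then $W=\nabla_zF$ satisfies $\|W\|\le\omega$ and $(DW)^\ell=0$. Hence the gain is at most $1+\omega+\cdots+\omega^{\ell-1}$. This is polynomial in $\omega$ for fixed depth, and it is at most $\ell$ when $\omega\le1$. In other cases the gain may be exponential in the depth.
\end{Example}

\begin{Example}[\bf training a ReLU network]
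Now let $x$ list the weights and biases, and let $\varphi$ be the squared loss plus weight decay. There is one kink for each pair of a sample and a hidden neuron, and $b$ perturbs these pre-activations separately. For fixed depth, $L$ is polynomial in the dimensions, the size of the data and of $b$, and the radius of the sublevel set.
\end{Example}

\begin{Example}[\bf differences of max functions]
The identity $\max\{s,t\}=s+(t-s)^+$ puts differences of finite maxima of smooth functions in the form \eqref{comp}. The same holds for the capped $\ell_1$ penalty $\sum_i\min\{1,|\la a_i,x\ra-c_i|\}$.
\end{Example}

\begin{Example}[\bf complementarity constraints]
The constraints $0\le K(x)+\beta\perp H(x)+\beta'\ge0$ lead to the penalty $\sum_i|\min\{K_i(x)+\beta_i,H_i(x)+\beta_i'\}|$. Put
\[
z_i=(K_i(x)-H_i(x)+\beta_i-\beta_i')^+,\qquad z_i'=(K_i(x)-z_i+\beta_i)^+ .
\]
The $i$-th term is $2z_i'+z_i-K_i(x)$ up to a constant. So the penalized problem has the form \eqref{comp}, and Gaussian noise in $(\beta,\beta')$ gives a spread offset.
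\end{Example}

\subsection{Related works}

\begin{itemize}\item{\bf Variational analysis of problem \eqref{comp}}\end{itemize}
The representation \eqref{rec} and its piecewise linearization go back to Griewank \cite{g}. Optimality conditions under linear independence of the active kinks are given in \cite{gw}. Our multipliers are those of strong stationarity for complementarity constraints \cite{ss}. Linear independence is generic for such constraints \cite{sst}, but genericity alone gives no polynomial margin. Tian and So \cite{ts} proved that testing approximate d-stationarity of a piecewise affine function is co-NP-hard. They also gave a stopping test for near-approximate stationarity, without a bound on the time needed to pass it.

\begin{itemize}\item{\bf Numerical methods for problem \eqref{comp}}\end{itemize}
Points near approximate stationary points can be found in polynomial time for convex composite and weakly convex functions \cite{dp,dd}. For general Lipschitz functions, Kornowski and Shamir \cite{ks} showed that this takes exponentially many calls to any local oracle, already for Clarke stationarity. Polynomial bounds are known for the weaker Goldstein notion \cite{z}. Methods that reach d-stationarity in the limit appear in \cite{pra,fy} for difference-of-convex programs, in \cite{chp} for deep networks, and in \cite{gh} by means of random directions; see also \cite{cp}. We know of no earlier polynomial bound, worst-case or smoothed, for approaching $\eps$-d-stationary points of the general problem \eqref{comp}. For the global problem of verifying a ReLU network, hardness persists under parameter noise \cite{sol}.

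The proof of Theorem \ref{gap} treats one constraint at a time. This idea is familiar from the isolation lemma \cite{mvv} and from the gap estimates of Beier and V\"ocking \cite{bv}, which concern global optima of discrete problems. Kelner and Spielman \cite{ksp} used random right-hand sides to obtain large slacks in linear programs.

\subsection{Preliminaries}

Norms are Euclidean norms and the associated operator norms, unless indicated. The subderivative is
\[
\mathrm df(x)(h)=\liminf_{t\downarrow0,\;h'\to h}\frac{f(x+th')-f(x)}{t},
\]
so \eqref{loc} implies that $\hat x$ is $\eps$-d-stationary. We write $\mathbf u_j$ for the $j$-th coordinate vector and $\one$ for the vector of ones. For any $u,u'\in\R^m$ there is $D\in\mathcal D$ with $u^+-(u')^+=D(u-u')$.

Put $w_b(x)=(x,z_b(x))$, which is continuous in $(x,b)$. Define
\[
S(x,z;b)=\big(z,\;z-F(x,z)-b\big),\qquad X=\{s\in\R^{2m}_+\,|\;s_is_{m+i}=0,\ i=1,\ldots,m\}.
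\]
Then $z=z_b(x)$ if and only if $S(x,z;b)\in X$. We call the indices $i$ and $m+i$ \emph{partners}.

The following parameters are fixed throughout. We have not optimized them.
\begin{equation}\label{par}
\begin{gathered}
\eta=\frac{\eps}{9L^2},\qquad
\rho=\min\Big\{\frac\delta3,\;p\sigma,\;\frac{p\,\eta^2}{10^6m^{5/2}L^{11}}\Big\},\\
\kappa=\frac{\eta\rho}{16L^2},\qquad \theta=\frac{\eta}{8mL^2},\qquad \tau=\frac{144L^6\rho^2}{\theta}.
\end{gathered}
\end{equation}
They satisfy
\begin{equation}\label{small}
\eta\le\tfrac19,\qquad L\theta\le\tfrac12,\qquad\kappa\le\rho,\qquad\tau\le\rho,\qquad100L^7\rho\le\eta .
\end{equation}
Let $\nu$ be the uniform distribution on the ball $\{e\in\R^m\,|\,\|e\|\le\kappa\}$. It is $(\kappa/\sqrt m)$-spread. Indeed, a shift by $a$ uncovers a volume of at most $\|a\|$ times the area of a central section, and this area is at most $\sqrt m/\kappa$ times the volume of the ball.

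Finally, let $\mathcal N$ be the set of pairs $(\bar x,b)$ for which some $\hat x$ with $\|\hat x-\bar x\|\le3\rho$ satisfies \eqref{loc}. This set is closed, by compactness and continuity.

\section{First-order variational analysis under random offsets}\label{sec3}

In this section we fix a regular offset $\bar b$ and a point $\bar x$ with $f_{\bar b}(\bar x)\le f_{\bar b}(x_0)$. Put $\bar w=(\bar x,\bar z)=w_{\bar b}(\bar x)$ and
\[
A=\nabla_xF(\bar w),\qquad W=\nabla_zF(\bar w),\qquad g=\nabla\varphi(\bar w),\qquad
J=\begin{pmatrix}0&\Id\\-A&\Id-W\end{pmatrix}.
\]
The matrix $J$ is the Jacobian of $S(\cdot\,;b)$ at $\bar w$. On the unit ball around $\bar w$, the Jacobian of $S(\cdot\,;b)$ has norm at most $\sqrt2+L\le3L$. For $v=(h,\zeta)\in\R^n\times\R^m$ and $e\in\R^m$, define the linearized slack
\begin{equation}\label{slack}
s(v,e)=S(\bar w;\bar b)+Jv-(0,e).
\end{equation}
With $R(v)=F(\bar w+v)-F(\bar w)-\nabla F(\bar w)v$, we have
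\begin{equation}\label{rem}
S(\bar w+v;\bar b+e)=s\big(v,e+R(v)\big),\qquad\|R(v)\|\le\tfrac L2\|v\|^2\quad\mbox{if }\|v\|\le1 .
\end{equation}

\begin{Definition}[\bf working sets and multipliers]
A \emph{working set} is a set $I\subseteq\{1,\ldots,2m\}$ that contains at least one index from each pair of partners. A vector $y\in\R^{2m}$ is a \emph{multiplier} for $I$ if $y_j=0$ for $j\notin I$, and $y_j\ge0$ whenever both $j$ and its partner lie in $I$.
\end{Definition}

\begin{Lemma}[\bf consequences of bounded gain]\label{gain}
The following assertions hold.
\begin{itemize}
\item[(a)] On the set of pairs $(x,b)$ with $\|x-\bar x\|+\|b-\bar b\|\le5\rho$, we have
\[
\|w_b(x)-w_{b'}(x')\|\le3L^2\big(\|x-x'\|+\|b-b'\|\big).
\]
\item[(b)] Let $v=(h,\zeta)$ and $v'=(h',\zeta')$. If $s(v',e')\in X$, then for every $e$,
\[
\|\zeta-\zeta'\|\le L\big(L\|h-h'\|+\|e-e'\|+\dist(s(v,e);X)\big).
\]
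\item[(c)] Every multiplier $y$ for a working set satisfies $\|y\|\le L\|J^\top y\|$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Suppose first that $(x,z)=w_b(x)$ and $(x',z')=w_{b'}(x')$ lie in the ball $\mathcal B$ of radius $1/(2L^2)$ around $\bar w$. Let $(\tilde A,\tilde W)$ be the average of $\nabla F$ over the segment joining them. Then $\|\tilde A\|\le L$ and $\|\tilde W-W\|\le1/(2L)$. For some $D\in\mathcal D$,
\[
(\Id-DW)(z-z')=D\big(\tilde A(x-x')+b-b'+(\tilde W-W)(z-z')\big).
\]
The gain bound gives $\|z-z'\|\le2L^2\|x-x'\|+2L\|b-b'\|$, which implies the claimed inequality. Now move along the segment from $(\bar x,\bar b)$ to $(x,b)$. As long as the image stays in $\mathcal B$, it is within $15L^2\rho<1/(2L^2)$ of $\bar w$. By continuity it never leaves $\mathcal B$.

(b) Put $z=\bar z+\zeta$ and $u=F(\bar w)+\bar b+Ah+W\zeta+e$, so that $s(v,e)=(z,z-u)$. Let $r=z-u^+=\min\{z,z-u\}$. The componentwise minimum of the two blocks is $1$-Lipschitz and vanishes on $X$, so $\|r\|\le\dist(s(v,e);X)$. The corresponding vector for $(v',e')$ is zero. Subtracting, we get
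\[
(\Id-DW)(\zeta-\zeta')=r+D\big(A(h-h')+e-e'\big)
\]
for some $D\in\mathcal D$, and (b) follows.

(c) Write $y=(y',y'')$ and $\lambda=y'+y''$. Since $y_i'y_i''\ge0$ for all $i$, we have $\|y\|\le\|\lambda\|$ and $y''=D\lambda$ for some $D\in\mathcal D$. The second block of $J^\top y$ is $\lambda-W^\top y''=(\Id-DW)^\top\lambda$. Its norm is at least $\|\lambda\|/L$.
\end{proof}

\begin{Definition}[\bf stationary cells]
Let $\mathcal I$ be the family of working sets $I$ such that
\begin{itemize}
\item[(i)] some multiplier $y$ for $I$ satisfies $\|g-J^\top y\|\le2\eta$;
\item[(ii)] $\|J^\top\xi\|\ge\theta\|\xi\|$ for all $\xi\in\R^{2m}$ supported in $I$.
\end{itemize}
For $I\in\mathcal I$ and $t\in\R^{2m}$, the \emph{cell} $C_I(t)$ is the set of all $e\in\R^m$ for which there is $v=(h,\zeta)$ with
\begin{equation}\label{cell}
\|h\|\le2\rho,\qquad s_j(v,e)=0\ \ (j\in I),\qquad s_j(v,e)\ge t_j\ \ (j\notin I).
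\end{equation}
We put $U(t)=\bigcup_{I\in\mathcal I}C_I(t)$.
\end{Definition}

Each cell is a projection of a closed set, hence a countable union of compact sets. By (ii), the submatrix $J_I$ of rows indexed by $I$ has a right inverse $J_I^\dagger$ of norm at most $1/\theta$.

Our first step relates the cells to the quadratic penalty
\begin{equation}\label{pen}
\Phi_e(v)=\la g,v\ra+\frac1{2\rho^2}\dist^2\big(s(v,e);X\big).
\end{equation}
We say that $v$ is \emph{penalty stationary} for $e$ if, for some $\pi\in\proj_X(s(v,e))$,
\begin{equation}\label{stop}
\|g-J^\top y\|\le\eta,\qquad\mbox{where}\quad y=\big(\pi-s(v,e)\big)/\rho^2 .
\end{equation}

\begin{Proposition}[\bf penalty stationarity gives a negative margin]\label{neg}
If $v=(h,\zeta)$ is penalty stationary for $e$ and $\|h\|\le\rho$, then $e\in U(-\tau\one)$.
\end{Proposition}

\begin{proof}
Write $s=s(v,e)$ and take $\pi$ and $y$ from \eqref{stop}. The set $I=\{j\,|\,\pi_j=0\}$ is a working set. If $\pi_j>0$, then $\pi_j$ can be varied in both directions within $X$, so $s_j=\pi_j$. If $\pi$ vanishes at $j$ and at its partner, then $\pi_j$ can be increased within $X$, so $s_j\le0$. Thus $y$ is a multiplier for $I$. Lemma \ref{gain}(c) gives $\|y\|\le2L^2$, that is,
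\begin{equation}\label{viol}
\|s-\pi\|\le2L^2\rho^2 .
\end{equation}

We now shrink $I$ by a quantitative Carath\'eodory argument. Suppose that $y$ is a multiplier for $I$ with $\|g-J^\top y\|\le2\eta$, so that $\|J^\top y\|\le2L$ and $\|y\|\le2L^2$. Suppose also that a unit vector $\xi$ supported in $I$ has $\|J^\top\xi\|<\theta$. If $t\ge0$ and $y+t\xi$ is a multiplier for $I$, then Lemma \ref{gain}(c) yields
\[
t-2L^2\le\|y+t\xi\|\le L(2L+t\theta)\le2L^2+t/2 .
\]
Hence there is a largest such $t$, and it is at most $8L^2$. At this value one of the sign constraints is tight: $(y+t\xi)_j=0$ for some $j\in I$ whose partner is in $I$. Replace $y$ by $y+t\xi$ and $I$ by $I\setminus\{j\}$. We again have a working set and a multiplier, and $\|g-J^\top y\|$ has grown by at most $8L^2\theta=\eta/m$. A working set has at least $m$ elements, so there are at most $m$ replacements. We end with a set $I\in\mathcal I$ on which $\pi$ vanishes.

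Put $v'=v-J_I^\dagger s_I$, so that $s_j(v',e)=0$ for $j\in I$. By \eqref{viol}, $\|v'-v\|\le2L^2\rho^2/\theta\le\tau\le\rho$. Since $\pi\ge0$, every $j$ satisfies
\[
s_j(v',e)\ge-2L^2\rho^2-6L^3\rho^2/\theta\ge-\tau .
\]
Thus $v'$ satisfies \eqref{cell} with $t=-\tau\one$.
\end{proof}

\begin{Proposition}[\bf a positive margin gives d-stationarity]\label{pos}
If $e\in U(\tau\one)$ and $\|e\|\le\rho$, then $(\bar x,\bar b+e)\in\mathcal N$.
\end{Proposition}

\begin{proof}
Put $b=\bar b+e$. Choose $I\in\mathcal I$ and $v=(h,\zeta)$ satisfying \eqref{cell} with $t=\tau\one$. Both $s(v,e)$ and $s(0,0)$ lie in $X$. Lemma \ref{gain}(b) gives $\|\zeta\|\le3L^2\rho$, and so $\|v\|\le5L^2\rho$.

Let $\gamma=\tau/(8L)=18L^5\rho^2/\theta\le\rho$. If $\|v'-v\|\le\gamma$, then $\|v'\|\le6L^2\rho$, and \eqref{rem} gives $\|R(v')\|\le\theta\gamma$. Therefore the continuous mapping
\[
v'\longmapsto v+J_I^\dagger\big(0,R(v')\big)_I
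\]
sends the ball of radius $\gamma$ around $v$ into itself. Let $v'$ be a fixed point, given by Brouwer's theorem, and put $\hat w=\bar w+v'$. By \eqref{rem},
\[
S(\hat w;b)=s(v,e)+J(v'-v)-\big(0,R(v')\big).
\]
The components in $I$ vanish, and the others are at least $\tau-3L\gamma-\gamma\ge\tau/2$. Hence $S(\hat w;b)\in X$. This means that $\hat w=w_b(\hat x)$ for a point $\hat x$ with $\|\hat x-\bar x\|\le3\rho$.

Let $y$ be a multiplier for $I$ with $\|g-J^\top y\|\le2\eta$; then $\|y\|\le2L^2$. Take $x$ with $\|x-\hat x\|\le\rho^2$ and put $w=w_b(x)$. By Lemma \ref{gain}(a),
\[
\|w-\hat w\|\le3L^2\|x-\hat x\|,\qquad\|S(w;b)-S(\hat w;b)\|\le9L^3\rho^2<\tau/2 .
\]
So for each $j\notin I$ the vector $S(w;b)\in X$ is positive at $j$, and therefore vanishes at the partner of $j$. Such pairs contribute zero to $\la y,S(w;b)\ra$. On the remaining pairs, both $y$ and $S(w;b)$ are nonnegative. Consequently
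\[
\la y,S(w;b)\ra\ge0=\la y,S(\hat w;b)\ra .
\]
Both $w$ and $\hat w$ lie in the ball of radius $7L^2\rho$ around $\bar w$. On this ball the Lagrangian $\Lambda=\varphi-\la y,S(\cdot\,;b)\ra$ satisfies
\[
\|\nabla\Lambda\|\le2\eta+L(1+2L^2)\cdot7L^2\rho\le3\eta .
\]
It follows that $f_b(x)-f_b(\hat x)\ge\Lambda(w)-\Lambda(\hat w)\ge-9L^2\eta\|x-\hat x\|$, which is \eqref{loc}.
\end{proof}

\subsection{From negative to positive margins}

It remains to compare $U(-\tau\one)$ with its subset $U(\tau\one)$. For each slack there is a direction in the space of offsets that increases this slack and changes no other. The same direction serves all cells in which the slack is not held at zero.

\begin{Theorem}[\bf margins cost little probability]\label{gap}
If $e$ is a $\sigma'$-spread random vector, then
\[
\Prob\big(e\in U(-\tau\one)\setminus U(\tau\one)\big)\le8mL\tau/\sigma' .
\]
\end{Theorem}

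\begin{proof}
For $i=1,\ldots,m$ define
\[
v^i=(0,\mathbf u_i),\quad a^i=(\Id-W)\mathbf u_i,\qquad v^{m+i}=0,\quad a^{m+i}=-\mathbf u_i .
\]
For each $j\le2m$ we have $\|a^j\|\le2L$, the first block of $v^j$ is zero, and \eqref{slack} gives
\begin{equation}\label{shift}
s(v+\alpha v^j,\,e+\alpha a^j)=s(v,e)+\alpha\mathbf u_j\quad\mbox{for all }v,\ e\mbox{ and }\alpha\in\R .
\end{equation}
Fix $t\in\R^{2m}$ and an index $j$, and put $t'=t+2\tau\mathbf u_j$. If $j\in I$, then $C_I(t')=C_I(t)$. If $j\notin I$, then $C_I(t')\subseteq C_I(t)$, and \eqref{shift} shows that
\[
C_I(t')=C_I(t)+2\tau a^j .
\]
Let $V$ be the union of the cells $C_I(t)$ over all $I\in\mathcal I$ with $j\notin I$. We have shown that
\[
V+2\tau a^j\subseteq V,\qquad U(t)\setminus U(t')\subseteq V\setminus(V+2\tau a^j).
\]
Therefore
\[
\Prob\big(e\in U(t)\setminus U(t')\big)\le\Prob(e\in V)-\Prob(e\in V+2\tau a^j)\le4L\tau/\sigma' .
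\]
Now pass from $-\tau\one$ to $\tau\one$ by raising the $2m$ coordinates one at a time, and add these estimates.
\end{proof}

\begin{Corollary}[\bf penalty stationarity locates d-stationarity]\label{transfer}
Let $e$ have distribution $\nu$. With probability at least $1-p/3$ the following implication holds: if some $v=(h,\zeta)$ with $\|h\|\le\rho$ is penalty stationary for $e$, then $(\bar x,\bar b+e)\in\mathcal N$.
\end{Corollary}

\begin{proof}
By Propositions \ref{neg} and \ref{pos}, the implication can fail only for $e\in U(-\tau\one)\setminus U(\tau\one)$. By Theorem \ref{gap} and \eqref{par}, this set has probability at most
\[
8m^{3/2}L\tau/\kappa=147456\,m^{5/2}L^{11}\rho/\eta^2\le p/3 .\qedhere
\]
\end{proof}

\begin{Remark}[\bf what the argument provides]
The working set may change at each of the $2m$ steps in the proof of Theorem \ref{gap}. The final one is shown to exist, but it is not identified. Also, the center $\bar x$ must be fixed before $e$ is drawn. The method below is designed to meet this requirement.
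\end{Remark}

\section{Perturbed Subderivative Method}\label{sec4}

Put $M=\lceil9L^2/(\eta\rho)\rceil$ and $T=\lceil12\Delta/(p\eta\rho)\rceil$. All random choices below are independent of each other and of $b$.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Perturbed Subderivative Method}
\begin{itemize}
\item[0.] {\bf (Initialization)} Given $b$ and $x_0$, draw $e\sim\nu$ and set $\bar b=b-e$. Perform steps 1--3 for the rounds $k=0,\ldots,T-1$.
\item[1.] {\bf (Perturbation)} Form $g$, $J$ and $s$ at $\bar x=x_k$, and draw $e_k\sim\nu$. Compute by forward substitution the vector $v=(0,\zeta)$ with $s(v,e_k)\in X$.
\item[2.] {\bf (Direction Search)} Repeat the following iteration $M$ times. Compute $\pi\in\proj_X(s(v,e_k))$ and
\[
q=g-J^\top\big(\pi-s(v,e_k)\big)/\rho^2 .
\]
If $\|q\|\le\eta$, call the round \emph{null} and go to step 3. Otherwise replace $v$ by $v-(\rho/M)\,q/\|q\|$.
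\item[3.] {\bf (Update)} If the round is null, set $x_{k+1}=x_k$. Otherwise call it \emph{serious} and set $x_{k+1}=x_k+h$, where $v=(h,\zeta)$.
\item[4.] {\bf (Output)} Return $x_{\rm out}=x_k$, where $k$ is uniform in $\{0,\ldots,T-1\}$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{Remark}[\bf comments on the method]
To project onto $X$, set the smaller entry of each pair to zero and replace the other by its positive part, breaking ties by index. Throughout step 2 we have $\|h\|\le\rho$.

The penalty \eqref{pen} is built from the Moreau envelope of the indicator of $X$, and it has the descent property \eqref{desc} with constant $9L^2/\rho^2$. Step 2 is the subderivative method of \cite{m} for this function, with a fixed step size and inexact directions. Its stopping test examines one projection only, so no minimization over directions is needed.
\end{Remark}

\subsection{Convergence Analysis}

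\begin{Lemma}[\bf sufficient decrease]\label{dec}
If $\bar b$ is regular, then every serious round satisfies $f_{\bar b}(x_{k+1})\le f_{\bar b}(x_k)-\eta\rho/4$. In particular, $f_{\bar b}(x_k)\le f_{\bar b}(x_0)$ for all $k$, and at most $pT/3$ rounds are serious.
\end{Lemma}

\begin{proof}
By induction on $k$, we may apply Section \ref{sec3} at $\bar x=x_k$. Write $\Phi=\Phi_{e_k}$. By Lemma \ref{gain}(b), the vector computed in step 1 has norm at most $L\kappa$. So the initial value of $\Phi$ is at most $L^2\kappa$.

Consider an iteration with $\|q\|>\eta$, and put $\alpha=\rho/M\le\eta\rho^2/(9L^2)$. Bounding the distance to $X$ by the distance to $\pi$, we obtain
\[
\Phi\big(v-\alpha q/\|q\|\big)\le\Phi(v)-\alpha\|q\|+\frac{9L^2\alpha^2}{2\rho^2}\le\Phi(v)-\frac{\alpha\eta}2 .
\]
Thus a serious round ends at a vector $v=(h,\zeta)$ with $\Phi(v)\le L^2\kappa-\eta\rho/2$.

Put $v^*=w_{\bar b}(\bar x+h)-\bar w$. Lemma \ref{gain}(a) gives $\|v^*\|\le3L^2\rho$. By \eqref{rem}, we have $s(v^*,R(v^*))\in X$ and $\|R(v^*)\|\le5L^5\rho^2$. With $d=\dist(s(v,e_k);X)$, Lemma \ref{gain}(b) yields
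\[
\|v-v^*\|\le L(\kappa+5L^5\rho^2+d).
\]
Since $L^2d\le d^2/(2\rho^2)+L^4\rho^2/2$, it follows that
\begin{align*}
f_{\bar b}(\bar x+h)-f_{\bar b}(\bar x)&\le\la g,v^*\ra+5L^5\rho^2\le\la g,v\ra+L^2d+L^2\kappa+10L^7\rho^2\\
&\le\Phi(v)+L^2\kappa+11L^7\rho^2\le-\frac{\eta\rho}2+\frac{\eta\rho}8+\frac{\eta\rho}8 .
\end{align*}
The last step uses \eqref{par} and \eqref{small}. The number of serious rounds is therefore at most $4\Delta/(\eta\rho)\le pT/3$.
\end{proof}

\begin{Theorem}[\bf the output serves most nearby offsets]\label{most}
Run steps 1--4 with any fixed regular offset $\bar b$, and let $e\sim\nu$ be independent of the run. Then
\[
\Prob\big((x_{\rm out},\bar b+e)\notin\mathcal N\big)\le2p/3 .
\]
\end{Theorem}

\begin{proof}
The point $x_k$ depends only on $e_0,\ldots,e_{k-1}$. Hence $(x_k,e)$ and $(x_k,e_k)$ have the same distribution. If round $k$ is null, then it has found a vector with $\|h\|\le\rho$ that is penalty stationary for $e_k$. Applying Corollary \ref{transfer} conditionally on $x_k$, we get
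\[
\Prob\big((x_k,\bar b+e)\notin\mathcal N\big)=\Prob\big((x_k,\bar b+e_k)\notin\mathcal N\big)\le\Prob(\mbox{round $k$ is serious})+p/3 .
\]
Average over $k$ and apply Lemma \ref{dec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Steps 1--4 are well defined for every $\bar b$, regular or not. For fixed $\bar b$ and $e$, let $\psi(\bar b,e)\in[0,1]$ be the probability that they return a point with $(x_{\rm out},\bar b+e)\notin\mathcal N$. Step 0 sets $\bar b=b-e$, so
\[
\Prob\big((x_{\rm out},b)\notin\mathcal N\big)=\E\,\psi(b-e,e).
\]
For fixed $e$ with $\|e\|\le\kappa$, the distributions of $b-e$ and $b$ differ by at most $\kappa/\sigma\le p/3$ in total variation. Together with Theorem \ref{most}, this gives
\[
\E\,\psi(b-e,e)\le\E\,\psi(b,e)+p/3\le\Prob(b\notin\mathcal A)+2p/3+p/3 .
\]
Since $3\rho\le\delta$, the inclusion $(x_{\rm out},b)\in\mathcal N$ gives the required point $\hat x$. The number of iterations is at most $TM=O\big(L^2\Delta/(p\eta^2\rho^2)\big)$, and substituting \eqref{par} gives \eqref{bound}.
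\end{proof}

\subsection{The worst case}

The class PLS of local search problems \cite{jpy} has the following standard complete problem; see \cite{fghs}. Given Boolean circuits
\[
P:\{\pm1\}^N\to\{0,\ldots,2^N-1\},\qquad Q:\{\pm1\}^N\to\{\pm1\}^N,
\]
find $a$ with $P(Q(a))\le P(a)$. For smooth functions, finding approximate stationary points is PLS-hard when the tolerance may be exponentially small \cite{hz}. For problem \eqref{comp} without noise, hardness occurs in the parameter range of Theorem \ref{main}.

\begin{Proposition}[\bf hardness without noise]\label{pls}
It is PLS-hard to find a point within distance $1/2$ of an $\eps$-d-stationary point of $f_0$. This holds even if $F$ and $\varphi$ are affine with rational coefficients, the offset $0$ is regular for $x_0=0$ and $\Delta=12$, and $L$ and $1/\eps$ are polynomial in the input length.
\end{Proposition}

\begin{proof}
At the solutions $a$ of the given instance, redefine $P(a)=\infty$ and $Q(a)=a$. Let $\mathcal R_j(a,c)$ be the predicate $P(c)\ge P(a)+2^j$. Then $\mathcal R_0(a,Q(a))$ always holds, and $\mathcal R_N(a,c)$ forces $c$ to be a solution. Also, $\mathcal R_{j-1}(a,r)$ and $\mathcal R_{j-1}(r,c)$ together imply $\mathcal R_j(a,c)$.

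\emph{Construction.} Extend circuits for $Q$ and $\mathcal R_j$ to inputs in $[-1,1]$ by reading AND, OR and NOT as $\min$, $\max$ and negation, with $1$ for true. The extensions are $1$-Lipschitz for $\|\cdot\|_\infty$. If no input is zero, the sign of each output is its Boolean value at the signs of the inputs. Let $V_j(a,c)$ be the minimum of the extended $\mathcal R_j(a,c)$ and of $|c_1|,\ldots,|c_N|$. Let $[c]$ be the projection of $2c$ onto $[-1,1]^N$. Call a vector \emph{binary} if it lies in $\{\pm1\}^N$. For binary $a$:
\begin{itemize}
\item if $V_j(a,c)>1/2$, then $[c]$ is binary and $\mathcal R_j(a,[c])$ holds;
\item if $c$ is binary and $\mathcal R_j(a,c)$ holds, then $V_j(a,c)=1$.
\end{itemize}
We use vectors $a^0,\ldots,a^{N-1}$, $c^0,\ldots,c^N$ and $r^1,\ldots,r^N$ in $[-1,1]^N$, and the constant $a^N=\one$. Put $G_0=\|c^0-Q(a^0)\|_\infty$. For $1\le j\le N$, let $G_j$ be the minimum of the four branches
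\begin{align*}
B_0&=\|a^{j-1}-a^j\|_\infty,\\
B_1&=\|r^j-[c^{j-1}]\|_\infty+30\big(1-V_{j-1}(a^j,c^{j-1})\big)-3,\\
B_2&=\|a^{j-1}-[r^j]\|_\infty+30\big(1-V_{j-1}(a^j,r^j)\big)-6,\\
B_3&=\|c^j-[c^{j-1}]\|_\infty+30\big(1-V_j(a^j,c^{j-1})\big)-9 .
\end{align*}
Let $\omega_j=100^{j-N}$. The variable $x$ has one block for each of these vectors. A block with superscript $j$ is projected onto $[-\omega_j,\omega_j]^N$ and divided by $\omega_j$ to give the vector. Let $f_0(x)$ be $\sum_j\omega_jG_j$ plus the $\ell_1$ distances of the blocks from their boxes. Since $-9\le G_j\le2$, this function is coercive and $f_0(0)-\inf f_0\le12$.

\emph{Regularity.} By positive homogeneity, $\omega_jG_j$ is computed from the blocks and from constants by maxima, minima and negations, with a bounded number of sums and multiplications by absolute constants along each path. Implement each maximum or minimum by one kink, and put the final sum in $\varphi$. To compute $(\Id-DW)^{-1}\xi$, set $x$ and the constants to zero and replace the $i$-th kink $t\mapsto t^+$ by $t\mapsto D_{ii}t+\xi_i$. Each maximum or minimum becomes a convex combination of its arguments plus or minus $\xi_i$. So all intermediate values are $O(\|\xi\|_1)$, and the gain is $O(m)$. The same argument with $D=0$ and arbitrary $x$ bounds $\nabla F$ and $\nabla\varphi$ by a polynomial.

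\emph{Stationary points.} Let $x$ be $\eps$-d-stationary with $\eps=1/(2N)$. Every block lies in its box, since otherwise moving one coordinate inward has slope $-1$. For each $j\ge1$ choose a branch that attains $G_j$, and replace $G_j$ by it. The resulting function majorizes $f_0$ and agrees with it at $x$, so $x$ is $\eps$-d-stationary for it too. Since $B_0\le2$, the value of $V$ in a chosen branch exceeds $1/2$.

Suppose that the norm term in $G_0$ or in a chosen branch is nonzero. Move its first vector toward the second, at unit $\ell_\infty$ speed in $x$. If the first vector is $c^j$ or $r^j$ and occurs in no other retained term, the slope is $-1$. If it is $a^{j-1}$, the slope is at most $-100+30$, because the retained term for $G_{j-1}$ is $30$-Lipschitz in $a^{j-1}$. The Euclidean speed is at most $\sqrt N$, so both cases contradict stationarity. In these cases, therefore, the norm term vanishes.

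We claim that if $a^j$ is binary and $c^j$ does not occur in the chosen branch of $G_{j+1}$ (a vacuous condition for $j=N$), then $c^j$ is binary and $\mathcal R_j(a^j,c^j)$ holds. For $j=0$ we have $c^0=Q(a^0)$, as required. For $j\ge1$, consider the chosen branch of $G_j$.
\begin{itemize}
\item If it is $B_0$, then $a^{j-1}=a^j$. The claim for $j-1$ gives $B_1\le-1<B_0$, a contradiction.
\item If it is $B_1$, then $r^j=[c^{j-1}]$. Hence $B_2\le-4<B_1$, a contradiction.
\item If it is $B_2$, then $a^{j-1}=[r^j]$ is binary and $\mathcal R_{j-1}(a^j,a^{j-1})$ holds. The claim for $j-1$ gives $V_j(a^j,c^{j-1})=1$. Hence $B_3\le-7<B_2$, a contradiction.
\end{itemize}
So $B_3$ is chosen and $c^j=[c^{j-1}]$, which proves the claim. For $j=N$, it says that $c^N$ solves the given instance. Since $\omega_N=1$, this vector can be read from the signs of any point within distance $1/2$ of $x$.
\end{proof}

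\medskip\noindent{\bf Concluding remarks:}
For ReLU compositions with polynomially bounded gain, derivatives and initial gap, random offsets turn near-approximate d-stationarity from a PLS-hard task into one that a first-order method solves in polynomially many iterations. These iterations are counted in exact real arithmetic, and the exponents in \eqref{bound} are too large to guide an implementation. The method neither computes nor certifies the point $\hat x$. We leave open whether an $\eps$-d-stationary point itself can be computed in smoothed polynomial time for general nested kinks. We also leave open whether, in network training, noise in the samples can replace noise at every kink.

\end{document}
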